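# Adaptive random Fourier features with Metropolis sampling can be inconsistent

Claude

*Autonomous unpublished manuscript*

**Abstract.** The adaptive random Fourier features algorithm of Kammonen, Kiessling, Plecháč, Sandberg and Szepessy moves the frequencies of a network $\sum_{k=1}^K\hat\beta_ke^{\mathrm i\omega_kx}$ by a Metropolis test on the least squares amplitudes. We construct one real Schwartz function on $\mathbb R$ on which it fails, for Cauchy distributed inputs and infinite data. The failure occurs for every initialization and every fixed choice of positive exponent, step length and Tikhonov parameter, and of finite update period. After $(\log K)^{1+\varepsilon}$ or more steps, the expected number of frequencies in any given bounded interval is bounded independently of $K$, and the expected squared error exceeds a positive constant. Independent sampling gives squared error $\mathcal O(1/K)$ for the same problem. The threshold exponent $1$ of $\log K$ is sharp. From the standard initialization at zero, no prescribed number of steps gives an algebraic rate in $K$.

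## 1. Introduction

We study the approximation of a function $f:\mathbb R\to\mathbb R$ by a network with $K$ Fourier features, when the input $x$ has probability density $\rho$. Write
$$f(x)=\int_{\mathbb R}F(\omega)e^{\mathrm i\omega x}\,d\omega ,$$
and let $\|\cdot\|$ be the norm of $L^2(\rho)$. Frequencies $\boldsymbol\omega=(\omega_1,\dots,\omega_K)$ have the regularized risk
$$\mathcal L(\boldsymbol\omega)=\min_{\hat{\boldsymbol\beta}\in\mathbb C^K}\Big\{\Big\|f-\sum_{k=1}^K\hat\beta_ke^{\mathrm i\omega_kx}\Big\|^2+\lambda|\hat{\boldsymbol\beta}|^2\Big\}.\tag{1.1}$$
Let $\mathcal E(\boldsymbol\omega)$ be the same minimum with $\lambda=0$. It bounds from below the squared generalization error of every network with these frequencies.

For independent frequencies with density $p$, the Monte Carlo argument of Barron [1], in the form given in [4, Theorem 2.1], yields
$$\mathbb E\,\mathcal L(\boldsymbol\omega)\le\frac{1+\lambda}{K}\int_{\mathbb R}\frac{|F|^2}{p}\,d\omega .\tag{1.2}$$
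The right side is smallest for $p_*=|F|/\|F\|_{L^1}$. To approach this unknown density, Kammonen, Kiessling, Plecháč, Sandberg and Szepessy [4] perturb all frequencies by Gaussian steps and solve one least squares problem for the proposed amplitudes $\hat\beta_k'$. They accept proposal $k$ with probability $\min\{1,|\hat\beta'_k/\hat\beta_k|^\gamma\}$. They prove, under assumptions, that $Kp(\omega_k)\hat\beta_k$ tends weakly to $F(\omega_k)$. From this they predict heuristically a limiting density proportional to $|F|^{\gamma/(\gamma+1)}$ [4, Remark 3.2].

Can these results be strengthened to a general convergence theorem for the algorithm? We show that they cannot, even if the parameters may be tuned to the target. Let $\rho$ be the Cauchy density, and let the algorithm solve (1.1) exactly. For one explicit Schwartz function, all positive parameter values and every $\alpha\in(0,1)$, Theorem 5.1 shows that the frequencies after $M$ steps satisfy
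$$\mathbb E\,\#\{k:|\omega^M_k|\le R\}\le C_R\big(1+Ke^{-cM^\alpha}\big).\tag{1.3}$$
This holds for every finite $K$ and every initialization. It has the following consequences.

- For $M\ge(\log K)^{1+\varepsilon}$, the expected error is bounded below by a positive constant independent of $K$.
- From a start with independent samples of $p_*$, the expected risk still tends to zero if $M\le(\log K)^{1-\varepsilon}$. The algorithm thus destroys an optimal sample in $(\log K)^{1+o(1)}$ steps.
- From the start $\boldsymbol\omega=0$ used in [4], we have $\mathbb E\,\mathcal E\ge\exp(-19(\log\log K)^2)$ for all $M$, once $K$ is large.

In contrast, (1.2) gives the rate $1/K$ for every Schwartz function without adaptation, for instance with Cauchy distributed frequencies.

The idea behind the example is as follows. Amplitudes behave like $F$ divided by the density of frequencies, and the two amplitudes in the test come from different densities. Suppose $F$ is concentrated on separated intervals of small width $v$. The current frequencies collect in these intervals, while the proposals are spread out. The ratio in the test is then too large by a factor of order $1/v$. We let the height of $F$ fall twice by the factor $v^{2/3}$, rise by $v^{-4/3}$, and repeat. All three outward steps pass the test. The inward step that falls by $v^{4/3}$ usually does not, so the spectrum acts as a ratchet.

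We know of no earlier proof of inconsistency for this algorithm. Divergence of the frequencies is reported in [4, Section 4] for the variant with adaptive covariance, typically for slowly decaying spectra. Kammonen, Pandey, von Schwerin and Tempone [5] observe errors that grow again after thousands of Metropolis iterations, and they stabilize the training by resampling. Huang et al. [3] prove convergence of a resampling method, which is a different algorithm. The amplitude test is also used for deep networks in [2].

The closest earlier idea is due to Medina-Aguayo, Lee and Roberts [6, Proposition 2.3]. They make a noisy Metropolis chain on the integers transient, using a pattern of period three with two moderate ratios and one large ratio. Our ratchet has the same pattern. In their example the distortion of the test is prescribed as part of the construction. Here it must be produced by $K$ interacting frequencies through least squares, and it must be controlled uniformly in $K$. The final step of our proof is a Foster–Lyapunov drift argument, cf. [7].

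The Cauchy density is used because it gives the amplitudes a maximum principle. It is admissible in (1.2), but it does not satisfy the assumption $\hat\rho\in C^1$ of [4, Proposition 3.1]. It has no variance, so the data are not standardized. We do not prove (1.3) for Gaussian inputs. We do prove escape for the formal infinite-width recursion, which does not involve $\rho$. Our constants are very large, and we make no claim about widths used in practice. The cases $\lambda=0$, no amplitude updates, adaptive covariance, and step lengths tending to zero with $K$ are not covered.

Section 2 describes the algorithm and the target. Section 3 gives deterministic bounds for the amplitudes, and Section 4 applies them to one Metropolis step. Section 5 proves (1.3). Section 6 derives the consequences above and treats band-limited targets and the infinite-width recursion.

## 2. Description of the algorithm and the target function

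### 2.1. The algorithm

Let $\rho(x)=1/(\pi(1+x^2))$. Its characteristic function is $\kappa(\omega)=e^{-|\omega|}$. Fix $\gamma,\delta,\lambda>0$ and an integer $m\ge1$, and let $g$ be the density of $\mathcal N(0,\delta^2)$. Denote the minimizer in (1.1) by $\hat{\boldsymbol\beta}(\boldsymbol\omega)$.

Algorithm 1 of [4] keeps frequencies $\boldsymbol\omega^n$ and stored amplitudes $\mathbf b^n$. We allow any initial $\boldsymbol\omega^0$ and set $\mathbf b^0=\hat{\boldsymbol\beta}(\boldsymbol\omega^0)$. Step $n$, from time $n$ to time $n+1$, is as follows.

1. Draw independent proposals $\omega'_k$ with densities $g(\cdot-\omega^n_k)$, and compute $\hat{\boldsymbol\beta}'=\hat{\boldsymbol\beta}(\boldsymbol\omega')$.
2. Independently for each $k$, replace $(\omega_k^n,b_k^n)$ by $(\omega'_k,\hat\beta'_k)$ with probability $\min\{1,|\hat\beta'_k/b^n_k|^\gamma\}$. This gives $(\boldsymbol\omega^{n+1},\mathbf b^{n+1})$.
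3. If $m$ divides $n+1$, reset $\mathbf b^{n+1}=\hat{\boldsymbol\beta}(\boldsymbol\omega^{n+1})$.

We call each index $k$ a *particle*, and say that it *moves* when its proposal is accepted.

### 2.2. The target function

For $j\ge1$ put
$$h_j=10+\log\log(j+2),\qquad v_j=h_j^{-3},\qquad a_j=e^{-(\log j)^2}.$$
Let $z_1=10$ and $z_{j+1}=z_j+2h_j+1$. The *cell* $\Gamma_j=[z_j,z_{j+1})$ contains three intervals, called *teeth*.

| Tooth $P$ | Height $F_P$ |
|---|---|
| $P^1_j=z_j+[0,v_j]$ | $a_jh_j^{-2}$ |
| $P^2_j=z_j+h_j+[0,v_j]$ | $a_jh_j^{-4}$ |
| $P^3_j=z_j+h_j+1+[0,v_j]$ | $a_j$ |

Their reflections in the origin are also teeth, with the same heights. Let $F=F_P$ on each tooth $P$. On both sides of a tooth in $\pm\Gamma_j$, let $F$ decrease to zero over a length $v_j/j$, following a rescaled copy of one fixed smooth cutoff. Elsewhere $F=0$.

The function $F$ is even and nonnegative. Its derivative of order $l$ is $\mathcal O(a_j(j/v_j)^l)$ on $\Gamma_j$, and $z_j=\mathcal O(jh_j)$. Hence $F$ and $f$ are real Schwartz functions. They do not depend on the parameters of the algorithm.

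Each cell is longer than $20$, we have $0\le h_{j+1}-h_j\le1/j$, and both $a_i/a_j$ and $v_i/v_j$ are at most $e^{|i-j|}$. Summing over the teeth gives
$$\sup_{\Gamma_j}\kappa*F+\int_{\Gamma_j}\kappa*F\le Ca_jv_j,\qquad \sup_{P_j^1}\kappa*F\le Ca_jv_jh_j^{-2}.\tag{2.1}$$
The second bound uses that all other teeth are at distance at least $h_j-2$ from $P_j^1$.

## 3. Local behavior of amplitudes

Let $\nu$ be the counting measure of $\omega_1,\dots,\omega_K$, with multiplicity. The normal equations of (1.1) are
$$\sum_l\kappa(\omega_k-\omega_l)\hat\beta_l+\lambda\hat\beta_k=(\kappa*F)(\omega_k).$$
Define the real function $u=u_\nu\in H^1(\mathbb R)$ by
$$\lambda u(y)+\sum_k\hat\beta_ke^{-|y-\omega_k|}=(\kappa*F)(y).\tag{3.1}$$
Then $\hat\beta_k=u(\omega_k)$. Since $\kappa-\kappa''$ is twice the Dirac mass at zero,
$$\tfrac\lambda2(u-u'')+u\,\nu=F\tag{3.2}$$
in the weak sense. Testing with negative parts shows that (3.2) obeys the comparison principle, both on $\mathbb R$ and on intervals.

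**Lemma 3.1.**

(a) The function $u$ is strictly positive.

(b) Let $0<\ell\le1/2$ and $I=[y-\ell,y+\ell]$. If $F\ge F_0\ge 0$ on the left or the right half of $I$, and $\ell\,\nu(I)\le\lambda/8$, then $u(y)\ge F_0\ell^2/(4\lambda)$.

(c) Let $L\ge1$ be an integer, and suppose that $F=0$ on $I=[y-2L\ell,y+2L\ell]$. Divide $I$ into $4L$ intervals of length $\ell$. If each has at least $Q>0$ frequencies in its interior, then
$$u(y)\le\big(\lambda/(2Q\ell)\big)^L\max_Iu .$$

*Proof.* (a) Comparison gives $u\ge0$. Near a zero of $u$ the measure $u\nu$ vanishes, so $u''\le u$ there. By the strong maximum principle the zero set is open. It is also closed, and $F\not\equiv0$, so it is empty.

(b) Let $\underline u$ solve (3.2) on $I$ with zero boundary values, and with right side $F_0$ on the given half and zero on the other. Comparison gives $0\le\underline u\le u$ and $\underline u(z)\le F_0(\ell^2-(z-y)^2)/\lambda$. Testing the equation for $\underline u$ with $(\ell-|z-y|)/2$ yields
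$$\underline u(y)\ge\frac{F_0\ell^2}{\lambda}\Big(\frac12-\frac{\ell\,\nu(I)}\lambda-\frac{\ell^2}2\Big)\ge\frac{F_0\ell^2}{4\lambda}.$$

(c) On $I$ we have $u''\ge(2/\lambda)u\nu\ge0$. Thus $u$ is convex there, and after a reflection we may assume that it is nondecreasing to the right of $y$. Let $z=y+2i\ell$ with $0\le i<L$. The frequencies in $(z,z+\ell)$ force $u'\ge(2Q/\lambda)u(z)$ on $(z+\ell,z+2\ell)$. Hence $u(z+2\ell)\ge(2Q\ell/\lambda)u(z)$, and iteration proves the claim. ∎

A tooth with few frequencies forces a large error.

**Lemma 3.2.** If a tooth $P$ of length $v$ contains $Q$ frequencies, then
$$\mathcal E(\boldsymbol\omega)\ge\frac{F_P^2v^3}{16(Q+1)^3},\qquad\mathcal L(\boldsymbol\omega)\ge\frac{c}{Q+1},$$
where $c>0$ depends only on $F_P$, $v$ and $\lambda$.

*Proof.* For $\psi\in H^1(\mathbb R)$ and any amplitudes, the Plancherel identity and the Cauchy–Schwarz inequality give
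$$\Big|\int\psi F-\sum_k\hat\beta_k\psi(\omega_k)\Big|^2\le\Big\|f-\sum_k\hat\beta_ke^{\mathrm i\omega_kx}\Big\|^2\cdot\frac12\int(|\psi|^2+|\psi'|^2).$$
Take $\psi(y)=\operatorname{dist}(y,\mathbb R\setminus I)$ for an interval $I\subset P$. Then $\int\psi F=F_P|I|^2/4$, and the last factor is at most $|I|$.

For the first bound, choose $I$ of length $v/(Q+1)$ with no frequency in its interior. For the second, choose $I=P$ and use $|\sum_k\hat\beta_k\psi(\omega_k)|\le\sqrt Q\,|\hat{\boldsymbol\beta}|$. ∎

## 4. Estimates for one Metropolis step

### 4.1. Local populations

Put $\gamma_1=\min(\gamma,1)$ and fix a large integer $j_0$. Unless stated otherwise, $j\ge j_0$, and the constants $c,C>0$ depend only on $\gamma_1,\delta,\lambda,m$. In particular they do not depend on $j_0$. The notation $o(1)$ refers to $j_0\to\infty$, uniformly in $j\ge j_0$. Statements about $\Gamma_j$ hold equally for $-\Gamma_j$. We write $\mathbb P_n$ and $\mathbb E_n$ for conditioning on the history up to time $n$, and often omit the time index.

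The interval $(-z_{j_0},z_{j_0})$ is the *core*. Let $N_j(n)$ be the number of particles in $\Gamma_j\cup(-\Gamma_j)$ at time $n$. We give the core the index $j_0-1$ and count its particles with a weight:
$$N_{j_0-1}(n)=\sum_{|\omega_k^n|<z_{j_0}}\chi(\omega^n_k),\qquad\chi(\omega)=\frac1{v_{j_0}}\int_{P^1_{j_0}}\big(g(y-\omega)+g(y+\omega)\big)\,dy.$$
Error terms will be measured by
$$W_j(n)=j^8+\sum_{i\ge j_0-1}e^{-|i-j|}N_i(n)\quad(n\ge0),\qquad W_j(n)=jK\quad(n<0).$$
With $\tau_j=\lceil h_j^{13/4}\rceil\ge m$, we also use the delayed mean
$$\overline W_j(n)=\sum_{s=0}^m\mathbb EW_j(n-s)+\mathbb EW_j(n-\tau_j)+\frac1{\tau_j}\sum_{s=1}^{\tau_j}\mathbb EW_j(n-s).$$

The proposals at step $n$ have intensity $q_n(y)=\sum_kg(y-\omega_k^n)$. For $y\in\Gamma_j$ let
$$\tilde q(y)=j^4+\sup_{|y'-y|\le j^{-2}}q_n(y').$$
Then, for every tooth $P\subset\Gamma_j$,
$$\int_P\tilde q\le Cv_jW_j,\qquad\sup_{P_j^3}q_n\le CW_j.\tag{4.1}$$
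Indeed, a particle in $\pm\Gamma_i$ with $i\ge j_0$ contributes at most $Ce^{-|i-j|}$ to $\tilde q$. Now let $\omega$ be in the core and $y\in P^1_{j_0}$. If $|y'-y|\le j_0^{-2}$, then $g(y'-\omega)\le Cg(y-\omega)$, because $|y-\omega|\le j_0^2$. If $y'$ is within $j^{-2}$ of a tooth $P\ne P^1_{j_0}$ of $\Gamma_j$, then $y'\ge y\ge\omega$, so
$$g(y'-\omega)\le g(y-\omega)e^{-(y'-y)^2/(2\delta^2)}\le Ce^{-(j-j_0)}g(y-\omega).$$
Averaging over $y\in P^1_{j_0}$ proves (4.1).

Let $\nu_n$ and $\nu_n'$ be the counting measures of the frequencies and the proposals at step $n$. With $n_0=m\lfloor n/m\rfloor$, put
$$\mathcal C_n=\{\nu_{n_0}\}\cup\{\nu'_s:n_0\le s<n\}.$$
Each pair $(\omega_k^n,b_k^n)$ is the $k$th frequency and amplitude of one of these at most $m$ configurations. Positivity and (3.1) therefore give $\sum_kb_ke^{-|y-\omega_k|}\le m(\kappa*F)(y)$. We integrate this over $\Gamma_j$, or evaluate it on $P_j^1$, and use (2.1):
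$$\sum_{\omega_k\in\Gamma_j}b_k\le Ca_jv_j,\qquad\sum_kb_ke^{-|y-\omega_k|}\le Ca_jv_jh_j^{-2}\quad(y\in P_j^1).\tag{4.2}$$

Finally, let $D_j$ be the $j^{-2}$-neighborhood of the teeth of $\pm\Gamma_j$, and set
$$U_j(n)=W_j(n)+\sum_{\nu\in\mathcal C_n}\nu(D_j).$$
This quantity is known at time $n$. By (4.1), $\mathbb E_s\nu'_s(D_j)\le CW_j(s)$. Also $\nu_{n_0}(D_j)\le CW_j(n_0)$, since $\chi\ge c$ where $D_j$ meets the core. Hence
$$U_j\ge j^8+N_j,\qquad\mathbb EU_j(n)\le C\overline W_j(n).\tag{4.3}$$

### 4.2. Moves onto the teeth

**Lemma 4.1.** For every tooth $P\subset\Gamma_j$ and every particle $k$,
$$\mathbb P_n(k\text{ moves to }P)\ge\frac12\int_Pg(y-\omega_k)\Big(1-\frac{Cb_k\tilde q(y)}{F_P}\Big)_+dy.\tag{4.4}$$
In particular, if $g(\cdot-\omega_k)\ge g_0$ on $P$, then
$$\mathbb P_n(k\text{ moves to }P)\ge\tfrac12g_0v_j\big(1-Cb_kW_j/F_P\big).\tag{4.5}$$

*Proof.* Choose $c_1\in(0,1]$ with $c_1+4c_1^2\le\lambda/8$. Condition also on $\omega_k'=y\in P$, and put $\ell=c_1\tilde q(y)^{-1/2}\le j^{-2}\le v_j/2$.

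The expected number of other proposals in $I=[y-\ell,y+\ell]$ is at most $2\ell\tilde q(y)$. By Markov's inequality, with probability at least $1/2$,
$$\ell\,\nu_n'(I)\le\ell+4\ell^2\tilde q(y)\le\lambda/8 .$$
On this event Lemma 3.1(b) gives $\hat\beta_k'\ge F_P/(C\tilde q(y))$. The proposal is then accepted for certain if $Cb_k\tilde q(y)/F_P\le1$. This proves (4.4), and (4.5) follows from (4.1). ∎

### 4.3. Moves off the teeth

Call a particle in $\Gamma_j$ *light* if $b_k<a_jU_j^{-3}$, and *heavy* otherwise.

**Lemma 4.2.** Every particle on a tooth of $\Gamma_j$ is heavy, and
$$\mathbb E_n\sum_{k\text{ heavy},\ \omega_k\in\Gamma_j}e^{|\omega_k'-\omega_k|}\,\mathbf 1\{k\text{ moves to a point outside all teeth}\}\le CU_j/j.$$

*Proof.* Write $U=U_j$. A particle on a tooth has $b_k=u_\nu(\omega_k)$ for some $\nu\in\mathcal C_n$. Lemma 3.1(b) with $\ell=\min(1,\lambda/8)/U$ gives $b_k\ge ca_jh_j^{-4}U^{-2}\ge a_jU^{-3}$.

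Let $q^j$ be the part of $q_n$ that comes from particles in $\Gamma_j$. We divide the destinations $y$ outside the teeth into three sets.

(i) *Points within $1/j$ of $\operatorname{supp}F$, or farther than $j$ from $\Gamma_j$.* Around a tooth of $\pm\Gamma_i$, $i\ge1$, the points of the first kind have measure at most $2/i+2/j$. There $g(y-\omega_k)e^{|y-\omega_k|}\le Ce^{-|i-j|}$. Together with the Gaussian tail bound, this gives a contribution of at most $C/j$ per particle.

(ii) *Other points with $q^j(y)\le U^{1/2}$.* They have measure at most $3j$. By the Cauchy–Schwarz inequality they contribute at most
$$\Big(\sum_{\omega_k\in\Gamma_j}\int g(y-\omega_k)e^{2|y-\omega_k|}dy\Big)^{1/2}\big(3jU^{1/2}\big)^{1/2}\le Cj^{1/2}U^{3/4}\le CU/j.$$

(iii) *The remaining points.* On $[y-1/j,y+1/j]$ we have $F=0$ and $|(\log q^j)'|\le Cj$, so $q^j\ge cU^{1/2}$ there. Fix an integer $L$ with $\gamma_1(L/4-3)\ge1$, and divide this interval into $4L$ pieces of length $\ell=1/(2Lj)$.

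Condition on $\omega'_k=y$. By Chebyshev's inequality each piece receives at least $Q=c\ell U^{1/2}$ proposals, except with probability at most $C/j$. Since $U\ge j^8$, we have $Q\ell\ge cU^{1/4}$. By (3.1) and (2.1), $u_{\nu'_n}\le\lambda^{-1}\kappa*F\le Ca_je^{|y-\omega_k|}$ on the interval. Outside the exceptional event, Lemma 3.1(c) therefore gives
$$\hat\beta_k'/b_k\le CU^{3-L/4}e^{|y-\omega_k|}.$$
The conditional acceptance probability is thus at most $Ce^{|y-\omega_k|}/j$. Integrating in $y$ and summing over at most $U$ particles completes the proof. ∎

### 4.4. The inward move is rare

**Lemma 4.3.** The expected number of moves from $P_j^3$ to $P_j^2$ in step $n$ is at most $Cv_jh_j^{-\gamma_1/4}\,\overline W_j(n)$.

*Proof.* We drop the index $j$ and write $U=U_j(n)$. If $n<\tau$, then $\overline W(n)\ge jK$ and the claim is trivial. For $n\ge\tau$ the proof has three steps.

*Step 1. Stored amplitudes on $P^3$ are large outside a small set.* Let $\mathcal D_l$ be the division of $P^3$ into $2^l$ closed intervals of length $\ell=2^{-l}v$. Choose the random level $l$ so that
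$$\tfrac14vh^{-1/2}/U<\ell^2\le vh^{-1/2}/U.$$
Then $2^l\le U^{1/2}$ and $U\ell\ge1$.

Call $I\in\mathcal D_l$ *crowded* if $\nu(I)>\lambda/(24\ell)$ for some $\nu\in\mathcal C_n$. There are at most $CU\ell$ crowded intervals. Let $Z$ be the union of these intervals, their neighbors, and the two end intervals. For $y\in P^3\setminus Z$, three intervals that are not crowded cover $[y-\ell,y+\ell]$. Lemma 3.1(b) now gives
$$|Z|\le Cvh^{-1/2},\qquad b_k\ge cavh^{-1/2}/U\quad\text{if }\omega_k^n\in P^3\setminus Z.\tag{4.6}$$

*Step 2. Few particles lie in $Z$.* We claim that
$$\mathbb E\,\nu_n(Z)\le Ch^{-1/4}\,\overline W(n).\tag{4.7}$$
Let $O_s$ count the particles that were in $P^3$ at time $n-\tau$ and have not moved between then and time $s$. Every other particle in $Z$ sits at a recent proposal, so
$$\nu_n(Z)\le O_n+\sum_{s=n-\tau}^{n-1}\nu_s'(Z).$$
Apply (4.5) with $P=P^3$ and $g_0=c$, together with (4.2). This gives $\mathbb E_sO_{s+1}\le(1-cv)O_s+Cv^2W(s)$. Therefore
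$$\mathbb EO_n\le C(e^{-cv\tau}+v^2\tau)\overline W(n)\le Ch^{-1/4}\,\overline W(n).$$

The set $Z$ depends on the recent proposals, so we need a bound for $\nu'_s(Z)$ that is uniform over its possible values. Define $X_s\ge0$ by
$$X_s^2=\sum_{i\ge0}2^{-i/2}\sum_{I\in\mathcal D_i}\Big(\nu'_s(I)-\int_Iq_s\Big)^2.$$
Independence of the proposals and (4.1) give $\mathbb E_sX_s^2\le CW(s)$. The Cauchy–Schwarz inequality over the at most $2^l$ intervals in $Z$ gives
$$\nu_s'(Z)\le\int_Zq_s+2^{3l/4}X_s\le Cvh^{-1/2}W(s)+\frac{U+X_s^2}{j}.$$
Here we used (4.1), (4.6), the inequality $U^{3/8}X_s\le jU^{3/4}+X_s^2/j$, and $U\ge j^8$. By (4.3), the expected sum over $s$ is at most $C\tau(vh^{-1/2}+1/j)\overline W(n)$. This proves (4.7).

*Step 3. Proposed amplitudes on $P^2$ are small.* Condition on the history up to time $n$, and let $N=\nu_n(P^3)\le U$. If $N<j$, there are at most $j$ moves.

Otherwise, consider the two intervals of points at distance between $1/4$ and $1/2$ from $P^2$. A particle in $P^3$ proposes a point in each of them with probability at least $c$. By Chebyshev's inequality both receive at least $h^4$ proposals, except with probability $C/N$. The exceptional event contributes at most $C$ expected moves.

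Outside this event put $u=u_{\nu'_n}$. By (3.1) and (2.1), the proposed amplitudes in the two intervals sum to at most $Cav$. So the intervals contain points $y_-$ and $y_+$ with $u(y_\pm)\le Cavh^{-4}$. Test (3.2) with the function $\psi$ that equals $1$ on $P^2$, vanishes outside $(y_-,y_+)$, and is linear in between. Since $\int u'\psi'\ge-4(u(y_-)+u(y_+))$, we obtain
$$\sum_{\omega'_k\in P^2}\hat\beta_k'\le\int F\psi+2\lambda\big(u(y_-)+u(y_+)\big)\le Cavh^{-4}.\tag{4.8}$$
Hence at most $Cvh^{-1/4}U$ proposals in $P^2$ have amplitude above $avh^{-3/4}/U$. By (4.6), any other proposal from $P^3\setminus Z$ to $P^2$ is accepted with probability at most $Ch^{-\gamma_1/4}$.

Each particle proposes a point in $P^2$ with probability at most $Cv$. The conditional expected number of moves is thus at most
$$j+C+Cv\,\nu_n(Z)+Cvh^{-\gamma_1/4}U .$$
Taking expectations and using (4.3) and (4.7) proves the lemma. ∎

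## 5. Asymptotic behavior of frequencies

**Theorem 5.1.** Let $\rho$, $f$ and the algorithm be as in Section 2. Let $\gamma,\delta,\lambda>0$, $m\in\{1,2,\dots\}$ and $0<\alpha<1$. There are constants $c>0$ and, for each $R>0$, $C_R<\infty$ such that for all $K,M\ge1$ and all initial frequencies,
$$\mathbb E\,\#\{k:|\omega_k^M|\le R\}\le C_R\big(1+Ke^{-cM^\alpha}\big),\tag{5.1}$$
$$\mathbb E\,\mathcal E(\boldsymbol\omega^M)\ge c\big(1+Ke^{-cM^\alpha}\big)^{-3}.\tag{5.2}$$
The constants depend on $\delta,\lambda,m,\alpha$, and on $\gamma$ only through $\min(\gamma,1)$.

*Proof.* We construct a Lyapunov function, bound its gains and its losses, and sum over time. The required size of $j_0$ now also depends on $\alpha$.

*Step 1. The Lyapunov function.* Put
$$r_j=v_jg(h_j),\qquad A_j=\log h_j,\qquad B_j=e^{h_j^3}.$$
The number $B_j$ is $j^{o(1)}$, and it eventually exceeds every fixed power of $A_j/r_j$. Also $r_{j\pm1}\asymp r_j$, and $g(t)\asymp g(h_j)$ when $t=h_j+\mathcal O(v_j)$.

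Define
$$T_{j_0-1}=j_0,\qquad T_{j_0}=j_0+\frac1{r_{j_0}},\qquad T_{j+1}=T_j+\frac{A_j}{r_j}+\frac{A_j^2}{v_j}+\frac1{r_j}.$$
Let $G_j$ be $\Gamma_j$ without its teeth. Let $T$ be the even function that equals $T_{j_0-1}$ on the core and satisfies
$$T=\begin{cases}T_j&\text{on }P_j^1,\\ T_j+A_j/r_j&\text{on }P_j^2,\\ T_j+A_j/r_j+A_j^2/v_j&\text{on }P_j^3,\\ S_j:=\max(T_{j_0-1},\,T_j-B_j)&\text{on }G_j.\end{cases}$$
Set $S_{j_0-1}=T_{j_0-1}$. Since $0\le B_{j+1}-B_j\le1$,
$$0\le S_j-S_{j-1}\le T_j-T_{j-1}\le CA_j/r_j,\qquad T_j-S_j\ge c/r_j.\tag{5.3}$$

Let $w(t)=e^{-t^\alpha}$ and $\Phi(t)=\int_t^\infty w$. For a number $\sigma\in(0,1]$ chosen below, define
$$V_n=\sum_k\Phi\big(T(\omega_k^n)+\sigma(M-n)\big),\qquad w_j(n)=w\big(T_j+\sigma(M-n-1)\big).$$
We use $V_n$ for $0\le n\le M$, and $w_j(n)$ for all integers $n<M$ and $j\ge j_0-1$.

We have $T_j\ge j$ and $|(\log w)'(t)|\le t^{\alpha-1}$. Changing the argument of $w$ in $w_j(n)$ by at most $2B_j$ therefore changes its value by a factor $1+o(1)$. In particular,
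$$w_i(n)\le e^{|i-j|/2}w_j(n),\qquad w_j(n)\le2w_j(n-s)\quad(0\le s\le\tau_j).\tag{5.4}$$

We split $V_{n+1}-V_n$ into the effect of replacing $M-n$ by $M-n-1$, and the effect of the moves. The first effect is at most $2\sigma w_j(n)$ for each particle in $\pm\Gamma_j$, and likewise in the core.

The *gain* or *loss* of a move from $\omega\in\Gamma_j$ to $y$ is the resulting decrease or increase of $\Phi(T+\sigma(M-n-1))$, divided by $w_j(n)$. In the core we divide by $w_{j_0-1}(n)$. If $y$ lies in $\pm\Gamma_i$ with $i\ge j_0$, or in the core with $i=j_0-1$, the loss is at most
$$2e^{|i-j|/2}\big(T(\omega)-T(y)\big)_+ .$$
Now $T(y)\ge S_i$ and $|i-j|\le1+|y-\omega|/20$. Thus (5.3) gives
$$\text{loss}\le CB_je^{|y-\omega|}\ \text{ always},\qquad\text{loss}\le C\frac{A_j}{r_j}e^{|y-\omega|}\ \text{ if }\omega\in G_j.\tag{5.5}$$

*Step 2. Gains.* Let $N^1,N^2,N^3,N^G$ count the heavy particles in $P^1_j,P^2_j,P^3_j,G_j$. We apply (4.5) to the following moves.

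| From | To | $g_0$ | Increase of $T$ |
|---|---|---|---|
| $P_j^1$ | $P_j^2$ | $cg(h_j)$ | $A_j/r_j$ |
| $P_j^2$ | $P_j^3$ | $c$ | $A_j^2/v_j$ |
| $P_j^3$ | $P_{j+1}^1$ | $cg(h_j)$ | $1/r_j$ |
| $G_j\cap[z_j,z_j+h_j)$ | $P_j^1$ | $g(h_j)$ | $T_j-S_j$ |
| rest of $G_j$ | $P_j^3$ | $g(h_j)$ | at least $T_j-S_j$ |

In each row, (4.2) shows that the sum of $b_k/F_P$ over the source is at most $C/h_j$, where $P$ is the destination. The first row uses the second bound in (4.2), and the other rows use the first. Since $W_{j+1}\le CW_j$, the conditional expected gain of the heavy particles is at least
$$c\big(A_jN^1+A_j^2N^2+N^3+N^G\big)-CA_j^2h_j^{-1}W_j.\tag{5.6}$$

A light particle lies in $G_j$, and for its destination in the table $Cb_kW_j/F_P\le1/2$. It therefore makes that move with probability at least $r_j/4$. If $S_j=T_{j_0-1}$, it cannot lose, and its expected gain is at least $c$. Otherwise its expected gain is at least $cr_jB_j$, and by (5.5) its expected loss is at most $CA_j/r_j$. In both cases its expected net gain is at least $c$.

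Particles in the core cannot lose. A move from the core to $\pm P^1_{j_0}$ gains at least $c/v_{j_0}$. By (4.2), $\sum_kg(y-\omega_k)b_k/F_P\le Cv_{j_0}$ for $y$ in either of these teeth. Hence (4.4) and (4.1) show that the core has conditional expected gain at least
$$cN_{j_0-1}-Cv_{j_0}W_{j_0}.\tag{5.7}$$

*Step 3. Losses of heavy particles.* There are four kinds of move.

(a) *The destination is outside all teeth.* By Lemma 4.2, (5.5) and (4.3), the total expected loss is at most $CB_jj^{-1}\overline W_j=o(1)\overline W_j$.

(b) *The move goes from $G_j$ to a tooth.* Let $i$ be the index of the destination, as in Step 1. A loss requires $T_i<T_j-B_j$. By (5.3) this forces $j-i\ge cB_jr_j/A_j$, so the jump is longer than $h_j^2$. By (5.5) the expected loss per particle is at most $CB_je^{-ch_j^4}=o(1)$.

(c) *The move joins two teeth at distance $d\ge h_j+1/2$.* Let the destination lie in $\pm\Gamma_i$, where now $i\ge1$ is its actual cell index, also in the core. Then $|i-j|\le2+(d-h_j)/20$. The probability of the proposal is at most
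$$v_ig(d)\le r_je^{|i-j|}e^{-h_j(d-h_j)/\delta^2},$$
and the loss is at most $C(A_j/r_j)e^{|i-j|}$. A unit interval meets at most two teeth. Summing over all destinations gives an expected loss per particle of at most $CA_je^{-ch_j}=o(1)$.

(d) *The move joins two teeth at distance less than $h_j+1/2$.* Only three such moves decrease $T$.

- The move $P_j^1\to P_{j-1}^3$ has expected loss at most $C$ per particle. It is absorbed by the term $cA_jN^1$ in (5.6).
- The move $P_j^2\to P_j^1$ has expected loss at most $CA_j$ per particle. It is absorbed by the term $cA_j^2N^2$.
- By Lemma 4.3, the moves $P_j^3\to P_j^2$ have total expected loss at most $CA_j^2h_j^{-\gamma_1/4}\overline W_j=o(1)\overline W_j$.

*Step 4. Summation.* Take $\sigma$ to be a sufficiently small multiple of $\min(1,\inf_{\text{core}}\chi)$. The gains then also absorb the effect of the time shift. Steps 2 and 3 yield
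$$\mathbb EV_{n+1}-\mathbb EV_n\le-c\sum_{j\ge j_0-1}w_j(n)\,\mathbb EN_j(n)+\eta\sum_{j\ge j_0}w_j(n)\overline W_j(n),\tag{5.8}$$
where $\eta=o(1)$ and $c$ does not depend on $j_0$. By (5.4),
$$\sum_{n=0}^{M-1}w_j(n)\overline W_j(n)\le C\sum_{n=-\tau_j}^{M-1}w_j(n)\,\mathbb EW_j(n),\qquad\sum_jw_j(n)e^{-|i-j|}\le Cw_i(n).$$
Sum (5.8) over $0\le n<M$. Fix $j_0$ so large that the negative term absorbs all the terms $N_i$ contained in the $W_j$. What remains is
$$\mathbb EV_M\le K\Phi(\sigma M)+C\sum_{j\ge j_0}\sum_{n=0}^{M-1}j^8w_j(n)+CK\sum_{j\ge j_0}j\tau_jw_j(-1).$$

From here on the constants may depend on $j_0$, $\sigma$ and $\alpha$. Since
$$w_j(n)\le e^{-j^\alpha/2}\,e^{-(\sigma(M-n-1))^\alpha/2},\tag{5.9}$$
we obtain $\mathbb EV_M\le C(1+Ke^{-cM^\alpha})$. The function $\Phi\circ T$ has a positive lower bound on $[-R,R]$, which proves (5.1). Lemma 3.2 for the tooth $P_1^3$ and Jensen's inequality give (5.2). ∎

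**Remark 5.2.** The bounds are uniform in $\gamma\ge1$. They include the exponent $\gamma=3d-2$ recommended in [4], which is $1$ in dimension $d=1$. They also include exponents that tend to infinity with $K$, for which the density predicted in [4] tends to $p_*$.

## 6. Comments on the convergence rate

### 6.1. Dependence on the number of steps

**Corollary 6.1.** Fix the parameters in Theorem 5.1, and let $0<\varepsilon<1$.

(a) There is $c>0$ such that $\mathbb E\,\mathcal E(\boldsymbol\omega^M)\ge c$ for all $K\ge2$, all $M\ge(\log K)^{1+\varepsilon}$ and all initial frequencies.

(b) If the initial frequencies are independent samples of $p_*$ and $1\le M\le(\log K)^{1-\varepsilon}$, then $\mathbb E\,\mathcal L(\boldsymbol\omega^M)\to0$ as $K\to\infty$.

(c) If $\boldsymbol\omega^0=0$ and $K$ is large enough, then
$$\inf_{M\ge0}\mathbb E\,\mathcal E(\boldsymbol\omega^M)\ge e^{-19(\log\log K)^2}.$$

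*Proof.* (a) Use (5.2) with $\alpha(1+\varepsilon)>1$.

(b) Let $\eta>0$. Choose a finite sum $\sum_ic_ie^{\mathrm iy_ix}$ within $\eta$ of $f$ in $L^2(\rho)$, with distinct $y_i\in\operatorname{supp}F$. Choose $\ell>0$ so that the intervals $[y_i-2\ell,y_i+2\ell]$ are disjoint and
$$\sum_i|c_i|\sup_{|t|\le2\ell}\|e^{\mathrm itx}-1\|\le\eta .$$

Suppose a particle starts within $\ell$ of $y_i$ and all its $M$ Gaussian increments are at most $\ell/M$ in size. It then ends within $2\ell$ of $y_i$, whichever proposals are accepted. These events are independent over the particles and have probability at least $c(c\ell/M)^M=K^{-o(1)}$. With probability tending to one, each interval therefore contains at least $\sqrt K$ final frequencies.

Dividing $c_i$ equally among them gives $\mathcal L\le4\eta^2+\mathcal O(K^{-1/2})$. Since $\mathcal L\le\|f\|^2$ always and $\eta$ is arbitrary, (b) follows.

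(c) By (a) we may assume that $M\le(\log K)^2$. With probability at least $1/2$, all $KM$ increments are at most $\log K$ in size. The tooth $P_j^3$ with $j=\lceil(\log K)^3\rceil$ is then empty. On this event Lemma 3.2 gives
$$\mathcal E\ge a_j^2v_j^3/16=e^{-(18+o(1))(\log\log K)^2}.$$
∎

### 6.2. Band-limited targets

Proposition 3.1 of [4] assumes that $F$ has compact support. Within that class, a bound of order $1/K$ for the algorithm, valid for all large $M$, needs a constant that grows almost exponentially with the bandwidth.

Let $F_J$ be obtained from $F$ by deleting the bumps on the teeth of $\pm\Gamma_j$ for $j>J$. Its support lies in $[-z_{J+1},z_{J+1}]$, where $z_{J+1}=J^{1+o(1)}$. Moreover $\|F_J\|_{L^1}\le\|F\|_{L^1}$, so the optimal constant in (1.2) is bounded in $J$.

**Proposition 6.2.** In the setting of Theorem 5.1, replace $F$ by $F_J$. There is $c>0$, independent of $J$, $K$ and the initial frequencies, such that for all $M\ge J\ge1$,
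$$\mathbb E\,\mathcal L(\boldsymbol\omega^M)\ge c\min\big\{1,\ e^{cJ^\alpha}/K\big\}.$$

*Proof.* Suppose first that $J>j_0$, and keep the sets and the function $T$ of Section 5. Since $0\le F_J\le F$, all upper bounds on amplitudes remain valid. The lower bounds remain valid on the teeth of $\pm\Gamma_j$ for $j\le J$. Steps 2 and 3 of the proof of Theorem 5.1 therefore apply to the core and to the cells with $j<J$.

By (5.5), a particle in a cell with $j\ge J$ has expected loss at most $CB_j$. Thus (5.8) holds with the additional term $CK\sum_{j\ge J}B_jw_j(n)$. By (5.9), its sum over $n$ is at most $CKe^{-cJ^\alpha}$.

For $M\ge J$, the expected number of particles in $P_1^3$ is consequently at most $C(1+Ke^{-cJ^\alpha})$. After increasing $C$, this is trivially true for $J\le j_0$ as well. The second bound of Lemma 3.2 and Jensen's inequality finish the proof. ∎

### 6.3. The infinite-width recursion

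Remark 3.2 of [4] replaces the amplitudes of a sample with density $p$ by $F/(Kp)$. The proposals have density $g*p$, so the same substitution gives them the amplitudes $F/(K\,g*p)$. For $m=1$ this leads to the following recursion, in which $\rho$ and $\lambda$ do not appear.

Draw $\omega$ from $p_n$, propose $y$ with density $g(\cdot-\omega)$, and accept it with probability
$$\min\Big\{1,\Big(\frac{F(y)\,p_n(\omega)}{F(\omega)\,(g*p_n)(y)}\Big)^\gamma\Big\}.$$
Let $p_{n+1}$ be the density of the result. We treat this recursion as an object in its own right and do not claim a limit theorem for general $\rho$.

**Proposition 6.3.** Let $F$ be as in Section 2, and let $\gamma,\delta>0$ and $0<\alpha<1$. For every probability density $p_0$ that vanishes outside $\{F>0\}$,
$$\int_{-R}^Rp_M\le C_Re^{-cM^\alpha},\qquad\int\frac{F^2}{p_M}\ge ce^{cM^\alpha}.$$
In particular, no such density is a fixed point of the recursion.

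*Proof.* Fix $K$ and replace sums over particles by integrals against $Kp_n$. Use the stored amplitude $F/(Kp_n)$, the intensity $q_n=K\,g*p_n$ and the proposed amplitude $F/q_n$. Put $U_j=W_j$ and regard all particles as heavy. Then (4.1)–(4.3) hold as before. The three lemmas of Section 4 hold for the following reasons.

- In Lemma 4.1, the proposed amplitude on $P$ is $F_P/q_n\ge F_P/\tilde q$.
- In Lemma 4.2, only case (i) occurs, because proposals outside $\operatorname{supp}F$ are rejected.
- In Lemma 4.3, take $Z=\{y\in P^3:Kp_n(y)>h^{1/2}U/v\}$, which satisfies (4.6). The mass proposed into $Z$ at step $s$ is exactly $\int_Zq_s$, so (4.7) follows without the term $X_s$. The left side of (4.8) becomes $\int_{P^2}F=avh^{-4}$.

The proof of (5.1) uses no other property of the amplitudes. It gives
$$K\int_{-R}^Rp_M\le C_R(1+Ke^{-cM^\alpha}).$$
Since $p_M$ does not depend on $K$, letting $K\to\infty$ proves the first bound. The second follows, for a fixed $R>z_2$, from
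$$\Big(\int_{-R}^RF\Big)^2\le\int\frac{F^2}{p_M}\cdot\int_{-R}^Rp_M .$$
∎
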